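# Randomized Lower Bound Bayesian Networks – Finite-Sample Error Bars Without a Correction for Network Size

Claude

*Autonomous unpublished manuscript*

## Abstract

We derive frequentist error bars for the queries of a discrete Bayesian network with known graph, learned from complete cases or from independent samples for each conditional distribution. The lower bounds and the ignorance mass of each conditional distribution are drawn from a Dirichlet distribution whose parameters are the observed counts and a hyperparameter $d$. We prove that a Chernoff bound for the resulting random upper probability, with its exponent chosen in advance, is a confidence bound for the true probability. This holds for every graph and every sample size, with no correction term, if $d\ge1$ for prognostic inference, $d\ge2$ for arbitrary evidence in binary networks, and $d\ge3$ for arbitrary evidence in general. The first two thresholds are optimal. For complete cases from a fixed positive network, and a query with nonzero asymptotic variance, the bound at level $\alpha$ can be tuned to lie asymptotically $\sqrt{2\log(1/\alpha)}$ standard errors above the estimate, whatever the number of parameters. In contrast, the credible bounds of the imprecise Dirichlet model can have coverage arbitrarily close to zero for every fixed $d$.

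## 1 INTRODUCTION

A *Bayesian network* describes a joint distribution by a directed acyclic graph and one conditional probability table for each node. It is used to answer *queries* $P(X=x\mid E=e)$. A query is *prognostic* if the evidence nodes precede $X$ and all predecessors of evidence nodes are observed as well. Marginal probabilities are a special case.

In practice the tables are estimated, so anyone who acts on the answer needs to know how far it may be from the truth. A common approach is the *imprecise Dirichlet model* (IDM) [Walley, 1996]. If state $j$ occurs $n(j)$ times among $n$ observations, it receives the lower bound $n(j)/(n+d)$, and the mass $d/(n+d)$ is left unassigned. The usual choices are $d=1$ and $d=2$. The *Lower Bound Bayesian Network* (LBBN) of [Andrade and Sick, 2009] propagates such bounds with ordinary inference algorithms, by moving the unassigned mass to an extra state $N$.

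An LBBN is guaranteed to enclose the answers of all networks that respect the lower bounds. However, the true network is usually not among them, since the unassigned mass has order $1/n$ and the sampling error has order $1/\sqrt n$. One could widen all local bounds until they hold simultaneously, but then the error bars pay for the number of parameters.

We show that this price is unnecessary. We keep $d$ constant and draw the lower bounds at random, from the Dirichlet distribution whose mean gives the IDM bounds. Let $U$ be the resulting upper probability of the query. Our main result is that, for every fixed $t>0$,

$$
\text{true probability}\;\le\;\frac1t\log\frac{\mathbb E\,[e^{tU}\mid\text{data}]}{\alpha}
$$

with probability at least $1-\alpha$. We assume a known graph and either complete cases or independent samples for each conditional distribution. It suffices to take $d=1$ for prognostic queries, $d=2$ for all queries in binary networks, and $d=3$ for all queries in all networks. Parameters may be zero, parent configurations may be unobserved, and the evidence may be arbitrarily unlikely. The two customary values of $d$ turn out to be exact thresholds.

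Section 2 reviews related work, and Section 3 defines the method. Section 4 proves the coverage guarantee, determines the asymptotic width, and also gives a guarantee for the original, non-random LBBN. Section 5 shows that smaller hyperparameters fail, and that posterior quantiles cannot replace the exponential moment. Section 6 concludes.

## 2 RELATED WORK

Research on inference in credal networks, including [Andrade and Sick, 2009], takes the local bounds as given. That article proves outer approximation for prognostic queries. For general evidence it suggests bounding the numerator and the denominator separately, and we use a version of this suggestion.

Error bars for queries were derived in [Van Allen et al., 2001] by applying the delta method to the Dirichlet posterior. Their justification is asymptotic. Finite-sample guarantees can be obtained by optimizing the query over a confidence region for all $k$ parameters. For a likelihood-ratio region this costs about $\sqrt k$ standard errors. Exact test inversion for functions of several multinomials is studied in [Sachs et al., 2024], where it is found to be computationally infeasible in general.

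Our random lower bounds are the Bayesian bootstrap [Rubin, 1981] with one extra weight. For a single multinomial and $d=1$ they form the Dempster-Shafer model of [Lawrence et al., 2009]. Optimistic extra weights are also used in reinforcement learning [Tiapkin et al., 2022]. For the mean of one bounded variable, the quantiles of $U$ are Gaffke's bound [Gaffke, 2005], whose validity was proved in [Vlassis and Thomas, 2026]; see also [Ming et al., 2026, Abraham, 2026]. In that linear case their result is sharper than ours. Section 5.2 shows that it does not extend to networks, and our proofs do not use it.

Two general tools are borrowed. We bound the expectation of a test statistic by one, as in the theory of e-values [Vovk and Wang, 2021]. We do so with a leave-one-out inequality, a device used for convex functionals in [Manole and Ramdas, 2023]. The new ingredients are such an inequality for ratios of Dirichlet averages and an argument that carries it through a whole network without loss.

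## 3 RANDOMIZED LOWER BOUND BAYESIAN NETWORKS

### 3.1 DEFINITION

All variables have finitely many states. A *row* is the distribution of one node given one configuration of its parents. Some rows may be known, and these are kept fixed throughout. The unknown rows are $\theta=(\theta_1,\dots,\theta_R)$. Row $r$ has $n_r\ge0$ observations, of which $n_r(j)$ equal $j$.

**Sampling assumption.** There are $\sigma$-fields $\mathcal F_0\subseteq\dots\subseteq\mathcal F_R$ such that $n_r$ is $\mathcal F_{r-1}$-measurable, and the observations of row $r$ are $\mathcal F_r$-measurable and, given $\mathcal F_{r-1}$, independent with law $\theta_r$.

This covers independent samples of fixed sizes. It also covers independent complete cases from the network. To see this, list the rows in topological order, and let $\mathcal F_r$ reveal the data entries generated by all rows, known or unknown, that precede the next unknown row.

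The query is $\psi(\theta)=P_\theta(X=x\mid E=e)$. The evidence has positive probability in the true network, and we set $\psi=0$ at parameters where it does not. For a prognostic query we fix the evidence nodes at their values and delete them, which leaves a query without evidence.

Independently for each row, we draw *weights*

$$
\big((L_r(j))_j,\ \varepsilon_r\big)\sim\operatorname{Dirichlet}\big((n_r(j))_j,\ d\big),
$$

where a zero count gives a zero weight. The mean of $L_r(j)$ is the IDM lower bound. A network $\theta'$ is *compatible* if $\theta'_r\ge L_r$ for all $r$. We define

$$
U=\max_{\theta'\text{ compatible}}\psi(\theta'),\qquad
M_t=\mathbb E_w\,e^{tU},\qquad
T=\frac1t\log\frac{M_t}{\alpha}.
$$

Here $\mathbb E_w$ averages over the weights with the data fixed. The numerator and the denominator of $\psi$ are linear in each row. Hence the maximum is attained by a *placement*, which gives each $\varepsilon_r$ to a single state.

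The maximization can be avoided by using the LBBN. Each node gets the extra state $N$. A real state receives its lower bound, minimized over the real values of those parents that are in state $N$, and the remaining mass goes to $N$. Let $P'$ be the resulting distribution. It is shown in [Andrade and Sick, 2009, Section 4.1] that $P'(Y=y)\le P_{\theta'}(Y=y)$ for every node $Y$, real state $y$ and compatible $\theta'$. Put

$$
A^+=P'\big(X\in\{x,N\},\ E_k\in\{e_k,N\}\text{ for all }k\big),\qquad
C^-=P'\big(X\notin\{x,N\},\ E=e\big),
$$

and $U^+=A^+/(A^++C^-)$, with $0/0=0$. Define $T^+$ like $T$, with $U^+$ in place of $U$.

Let $\varepsilon=\sum_r\varepsilon_r$. For every compatible $\theta'$ with $P_{\theta'}(e)>0$,

$$
\psi(\theta')\le U\le U^+\le\psi(\theta')+\varepsilon/P_{\theta'}(e).\tag{1}
$$

Indeed, the cited result, applied to added indicator nodes, gives $P_{\theta'}(x,e)\le A^+$ and $P_{\theta'}(X\ne x,e)\ge C^-$. This proves $U\le U^+$. Moreover, some node is in state $N$ with probability at most $\varepsilon$, and $P'\le P_{\theta'}$ on configurations without $N$. So both bounds are off by at most $\varepsilon$, which proves the last inequality.

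### 3.2 EXAMPLE

Consider $R$ binary roots with $n$ observations each, and a child that copies a uniformly chosen root. Let $\hat\psi$ be the overall frequency of state 1, and take $d=1$. Then $U$ is an average of independent Beta variables.

A $\operatorname{Beta}(a,b)$ variable $V$ satisfies [Marchal and Arbel, 2017]

$$
\log\mathbb E\,e^{\lambda(V-\mathbb EV)}\le\frac{\lambda^2}{8(a+b+1)}\quad\text{for all real }\lambda.\tag{2}
$$

With $t=\sqrt{8R(n+2)\log(1/\alpha)}$ this gives

$$
T\le\hat\psi+\frac{1-\hat\psi}{n+1}+\sqrt{\frac{\log(1/\alpha)}{2R(n+2)}}.
$$

For $R=100$, $n=98$, $\alpha=0.05$ and frequencies near $1/2$, the margin is below $0.018$. Propagating a separate 95% bound for each root gives a margin of about $0.08$, however large $R$ is. The randomization lets the errors of different rows cancel, which fixed local intervals cannot do.

## 4 MAJOR PROPERTIES

### 4.1 COVERAGE

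**Theorem 1.** *Let the sampling assumption and one of the following conditions hold:*

*(a) the query is prognostic and $d\ge1$;*

*(b) all variables are binary and $d\ge2$;*

*(c) $d\ge3$.*

*Then for every $t>0$ and $\alpha\in(0,1)$,*

$$
\mathbb E\left[\frac{e^{t\psi(\theta)}}{M_t}\right]\le1,
\qquad\text{and hence}\qquad
P\big(\psi(\theta)>T^+\big)\le P\big(\psi(\theta)>T\big)\le\alpha.
$$

Lower confidence bounds follow by applying the same construction to the event $X\ne x$. The exponent $t$ may depend on independent pilot data. Alternatively, one may split $\alpha$ over a grid of exponents and report the smallest bound.

The proof starts with a single row $p$, on which the query has the form

$$
\frac{\sum_j a(j)p(j)}{\sum_j b(j)p(j)},\qquad b(j)>0.\tag{3}
$$

Let $\mathbf x=(x_1,\dots,x_n)$ be the observations, and write $a_i=a(x_i)$ and $b_i=b(x_i)$. Let $W_1,\dots,W_n$ be standard exponential variables and $W_0\sim\operatorname{Gamma}(d)$, all independent. Grouping them by state and normalizing produces the Dirichlet weights. The one-row versions of $U$ and $M_t$ are therefore

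$$
\rho=\max_j\frac{\sum_{i\ge1}a_iW_i+a(j)W_0}{\sum_{i\ge1}b_iW_i+b(j)W_0},
\qquad F(\mathbf x)=\mathbb E_w\,e^{t\rho}.
$$

Let $\mathbf x^{-i}$ denote the sample without $x_i$. The following inequality is proved in Appendix A.

**Lemma 1.** *Suppose that (a) $b\equiv1$ and $d=1$, or (b) there are two states and $d=2$, or (c) $d=3$. Then every sample of size $n\ge1$ satisfies*

$$
\frac1n\sum_{i=1}^n\frac1{F(\mathbf x^{-i})}\le\frac1{F(\mathbf x)}.\tag{4}
$$

*Proof of Theorem 1.* Increasing $d$ amounts to adding an independent Gamma variable to $W_0$. This lowers all lower bounds and cannot decrease $U$. So we may assume $d=1,2,3$, respectively.

In case (a), the query has the form (3) with $b\equiv1$ in every row. In the other cases we replace $\psi$ by $\psi_\eta=P(x,e)/(P(e)+\eta)$ with $\eta>0$, which has the form (3). Since $\psi_\eta\le\psi$ everywhere and $\psi_\eta(\theta)\to\psi(\theta)$ as $\eta\to0$, it suffices to treat $\psi_\eta$.

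*One row.* Let the observations be independent with law $p$, and let $\rho_p$ be the value of (3). Taking expectations in (4) shows that $\mathbb E[1/F]$ is nondecreasing in $n$. The variable $\rho$ is bounded and tends to $\rho_p$ by the law of large numbers. Therefore, for every $n\ge0$,

$$
\mathbb E[1/F]\le e^{-t\rho_p}.\tag{5}
$$

*All rows.* Let $U_r$ be the maximum of the query when rows $1,\dots,r$ have their random lower bounds and the later rows have their true values. Put $M^{(r)}=\mathbb E_we^{tU_r}$. Then $M^{(0)}=e^{t\psi(\theta)}$ and $M^{(R)}=M_t$.

Condition on $\mathcal F_{r-1}$. For each value $w$ of the weights of rows $1,\dots,r-1$, fix a placement attaining $U_{r-1}(w)$. With this placement, the query is a function of row $r$ of the form (3), and its value at $\theta_r$ is $U_{r-1}(w)$. Let $F_w$ be the corresponding one-row quantity, and put $h_w=e^{tU_{r-1}(w)}$.

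We have $M^{(r)}\ge\mathbb E_wF_w$, so the Cauchy-Schwarz inequality gives

$$
\frac1{M^{(r)}}\le\frac1{\mathbb E_wF_w}\le\frac{\mathbb E_w[h_w^2/F_w]}{(\mathbb E_wh_w)^2}.
$$

By (5), $\mathbb E[1/F_w\mid\mathcal F_{r-1}]\le1/h_w$. Since $\mathbb E_wh_w=M^{(r-1)}$, we obtain

$$
\mathbb E\big[1/M^{(r)}\mid\mathcal F_{r-1}\big]\le1/M^{(r-1)}.
$$

Induction over $r$ proves the first claim. The second follows from Markov's inequality and $U\le U^+$. □

### 4.2 WIDTH OF THE ERROR BARS

Consider $m$ independent complete cases from a fixed network whose entries are all positive. Let $u_r$ be the parent configuration of row $r$. The maximum likelihood estimate of the query has asymptotic variance $\sigma^2/m$, where

$$
\sigma^2=\sum_r\frac1{P_\theta(u_r)}\operatorname{Var}_{j\sim\theta_r}\!\left(\frac{\partial\psi}{\partial\theta_r(j)}\right).
$$

This is the variance behind the error bars of [Van Allen et al., 2001].

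**Theorem 2.** *In this setting, assume $\sigma>0$ and fix $d$ and $\alpha$. Use the first $\lfloor\sqrt m\rfloor$ cases to compute a positive consistent estimate $\hat\sigma$, and put $t=\sqrt{2m\log(1/\alpha)}/\hat\sigma$. Compute $T^+$ and the maximum likelihood estimate $\hat\theta$ from the remaining cases. Then*

$$
\sqrt m\,\big(T^+-\psi(\hat\theta)\big)\to\sigma\sqrt{2\log(1/\alpha)}
$$

*in probability. The same holds for $T$.*

*Proof.* By passing to subsequences, we may fix data for which $\hat\theta\to\theta$, $\hat\sigma\to\sigma$ and $n_r/m\to P_\theta(u_r)$. Write $L_r=(1-\varepsilon_r)\Theta_r$. Then $\Theta_r$ is Dirichlet with the counts as parameters, $\varepsilon_r\sim\operatorname{Beta}(d,n_r)$, and $\Theta$ is compatible.

The central limit theorem for Dirichlet vectors and the delta method show that $\sqrt m(\psi(\Theta)-\psi(\hat\theta))$ tends in law to $\mathcal N(0,\sigma^2)$. By (1) and $\mathbb E_w\varepsilon=O(1/m)$, so does $Y_m=\sqrt m(U^+-\psi(\hat\theta))$.

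Near $\theta$, the query is Lipschitz and $P(e)$ is bounded away from zero. Elsewhere we use $0\le U^+\le1$. Thus there is a constant $C$ such that, for large $m$,

$$
|Y_m|\le C\sqrt m\,\big(\varepsilon+\|\Theta-\hat\theta\|_1\big).
$$

By (2) and Hölder's inequality, each exponential moment of $Y_m$ is bounded in $m$. Hence the moment generating functions converge locally uniformly, and

$$
\log\mathbb E_w\,e^{t(U^+-\psi(\hat\theta))}\to\log(1/\alpha).
$$

So $t(T^+-\psi(\hat\theta))\to2\log(1/\alpha)$, as claimed. The argument for $U$ is identical. □

For comparison, let $T'$ be any upper bound that has level $\alpha<1/2$ for all $\theta$. Local asymptotic normality and the Neyman-Pearson lemma [van der Vaart, 1998, Chapter 15] give, for $h>0$,

$$
\liminf_m P\big(\sqrt m\,(T'-\psi(\theta))\ge h\big)\ge\Phi(z_\alpha-h/\sigma),
$$

where $\Phi$ is the normal distribution function and $z_\alpha=\Phi^{-1}(1-\alpha)$. So the median margin of $T'$ is asymptotically at least $z_\alpha$ standard errors. Our margin exceeds this by the factor $\sqrt{2\log(1/\alpha)}/z_\alpha$. This factor does not depend on the network. It is about $1.39$ at $\alpha=0.025$ and tends to one as $\alpha\to0$.

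### 4.3 THE NON-RANDOM LBBN

The same technique gives a multiplicative guarantee for the original method.

**Theorem 3.** *Let the sampling assumption hold, let the query be prognostic, and let $d\ge1$. Let $\overline P$ be the upper probability for the IDM lower bounds, or its LBBN approximation. Then for all $c\ge1$,*

$$
P\big(\psi(\theta)>c\,\overline P\big)\le c^{-(2d-1)}.
$$

*Proof.* It suffices to treat the exact upper probability. Put $\gamma=2d-1$, and replace $\psi$ by $\psi+\eta$ with $\eta>0$. In one row, rescale so that $0<a(j)\le\max_ja(j)=1$. Put $s=\sum_ia_i$ and $F(\mathbf x)=((s+d)/(n+d))^\gamma$. By convexity in each $a_i$,

$$
\sum_i\Big(1-\frac{a_i}{s+d}\Big)^{-\gamma}\le n+H(s),\qquad
H(s)=s\Big[\Big(1-\frac1{s+d}\Big)^{-\gamma}-1\Big].
$$

Expanding in $u=1/(s+d)<1$ gives

$$
H(s)=\gamma-\sum_{k\ge1}\frac{\gamma(\gamma+1)\cdots(\gamma+k-1)}{(k+1)!}\,(d-1)(k-1)\,u^k .
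$$

So $H$ is nondecreasing, and the sum is at most $n+H(n)=n(1-1/(n+d))^{-\gamma}$. This is (4) for the present $F$.

As before, it follows that $\mathbb E[1/F]\le\rho_p^{-\gamma}$. The induction over rows, now without weights, gives $\mathbb E[(\overline P+\eta)^{-\gamma}]\le(\psi(\theta)+\eta)^{-\gamma}$. Apply Markov's inequality and let $\eta\to0$. □

### 4.4 COMPUTATIONAL COMPLEXITY

One draw of $U^+$ needs at most two ordinary inferences on the original graph, with one extra state per node. No optimization over credal sets is required, and the same draws serve all values of $t$ and $\alpha$. Theorems 1 and 2 concern the exact average over the weights. If it is estimated by simulation, the Monte Carlo error must be controlled separately. Theorem 3 needs a single inference and no simulation.

## 5 COUNTEREXAMPLES

### 5.1 SMALLER HYPERPARAMETERS

**Proposition 1.** *The bound $P(\psi(\theta)>T)\le\alpha$ fails for some binary network, $t$ and $\alpha$ if $d<1$, even without evidence. With evidence it fails if $d<2$. The exponent $2d-1$ in Theorem 3 cannot be increased.*

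*Proof.* Take a binary root with probabilities $(p,q)$ and one observation. We first show that $\mathbb E[e^{t\psi}/M_t]$ can exceed one.

Let $d<1$ and $\psi=p$. With $D\sim\operatorname{Beta}(1,d)$, the expectation is $e^{-tq}(1-q+q/\mathbb Ee^{-tD})$. It equals one at $q=0$, where its derivative in $q$ is $1/\mathbb Ee^{-tD}-t-1$. This is positive for large $t$, because $t\,\mathbb Ee^{-tD}\to d$.

Let $d<2$. Add a child with known likelihoods $P(e\mid1)=1$ and $P(e\mid2)=\lambda$, and query state 1. Then

$$
1-\psi\le\frac{\lambda q}{p},\qquad
1-\mathbb E\,\mathbb E_wU=\lambda q\;\mathbb E\frac{W_1}{W_0+\lambda W_1}.
$$

As $\lambda\to0$, the last expectation increases to $\mathbb E[1/W_0]>1$. So $\mathbb E\,\mathbb E_wU<\psi$ for small $\lambda$ and $p$ close to one. Hence $\mathbb E[e^{t\psi}/M_t]>1$ for small $t$.

To obtain a failure of coverage, take $R=2^k$ independent copies of either example. Join them by a binary tree of known nodes, each of which copies a random parent. The query at the final node is the average of the $R$ queries. Thus $Z=e^{Rt\psi}/M_{Rt}$ is a product of $R$ independent factors, each at most $e^t$ and each with the same mean $\mu>1$. If $P(Z>1/\alpha)\le\alpha$ held for all $\alpha$, we would have $\mu^R=\mathbb EZ\le1+Rt$. This is false for large $R$.

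Finally, for one fair root with $n$ observations, Taylor expansion gives

$$
\mathbb E\big[(\psi/\overline P)^\gamma\big]=1+\frac{\gamma(\gamma+1-2d)}{2n}+o(1/n).
$$

If $\gamma>2d-1$, this exceeds one for large $n$. The same product argument applies to the conjunction of $R$ such roots. □

### 5.2 CREDIBLE BOUNDS

It would seem natural to report a quantile of $U$ instead of $T$. Every IDM posterior can be generated by splitting each $\varepsilon_r$ at random among the states. Hence the $(1-\alpha)$-quantile of $U$ is at least the upper credible bound of the IDM. Even this larger bound fails.

**Proposition 2.** *For all $d>0$ and $\alpha,\delta\in(0,1)$, there are a binary network, a marginal query and sample sizes for which the $(1-\alpha)$-quantile of $U$ lies below $\psi(\theta)$ with probability at least $1-\delta$.*

*Proof.* Take $R$ roots with values $\pm1$, mean $\mu/\sqrt n$ and $n$ observations each. Known nodes compute their product, and $\psi$ is the probability that it equals $1$. Then $2\psi-1=(\mu/\sqrt n)^R$.

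Let $n\to\infty$. After scaling by $\sqrt n$, the data and the weights each add an independent standard normal error to the mean of every root. The placements have a vanishing effect, since $\varepsilon_r$ has order $1/n$. So, jointly over data and weights,

$$
P(U\ge\psi)\to P\Big(\prod_{r=1}^R\big(1+\sqrt2Z_r/\mu\big)\ge1\Big),
$$

with independent standard normal $Z_r$. For large $\mu$ we have $\mathbb E\log|1+\sqrt2Z_r/\mu|=-\mu^{-2}+O(\mu^{-4})<0$. The right side then tends to zero as $R\to\infty$.

Choose $R$ and $n$ such that $P(U\ge\psi)\le\alpha\delta$. By Markov's inequality, $P(U\ge\psi\mid\text{data})<\alpha$ with probability at least $1-\delta$. □

## 6 CONCLUSIONS

Under the sampling assumption of Section 3.1, a constant amount of ignorance per row turns a posterior Chernoff bound into a confidence bound, for every graph and every sample size. For this guarantee, one unit is necessary and sufficient for prognostic inference, and two units are necessary and sufficient for arbitrary evidence in binary networks. Three units always suffice. In the regular setting of Theorem 2, the error bars are asymptotically optimal up to a factor that depends only on $\alpha$, and the LBBN approximation costs nothing to first order.

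Three questions remain open. For non-binary networks with evidence, we have shown only that the threshold for $d$ lies between 2 and 3. We have no efficient certified approximation of $M_t$. Finally, Proposition 2 concerns the exact upper probability $U$, and we do not know whether the quantiles of the more cautious $U^+$ are confidence bounds.

## A Appendix

We prove Lemma 1. Write $F=F(\mathbf x)$, $F_i=F(\mathbf x^{-i})$ and $\ell_i=F_i/F$. The claim is

$$
\sum_{i=1}^n1/\ell_i\le n.
$$

**Preliminaries.** Linear images of log-concave distributions are log-concave [Prékopa, 1973]. Moreover, a log-concave density $f$ on $[0,\infty)$ satisfies

$$
f(0+)\cdot\text{mean}\le1,\tag{6}
$$

because its survival function is log-concave and therefore at most $e^{-f(0+)u}$.

Let $\langle Y\rangle=\mathbb E_w[Ye^{t\rho}]/F$. Let $(a_0,b_0)$ be the coefficients of the first state that attains the maximum in $\rho$, and put $B=\sum_{i=0}^nb_iW_i$. Almost everywhere,

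$$
g_i:=t\,\frac{\partial\rho}{\partial W_i}=\frac{t(a_i-\rho b_i)}B,\qquad i=0,\dots,n.
$$

The maximizing state also maximizes $a(j)-\rho b(j)$, so $g_i\le g_0$. Since $\rho$ is homogeneous of degree zero, $\sum_{i\ge0}W_ig_i=0$, and hence $g_0\ge0$. Also, $|g_i|$ is at most a constant divided by $\sum_kW_k$, so all expectations below are finite.

For a standard exponential variable $W$, integration by parts gives $\mathbb E\varphi(W)-\varphi(0)=\mathbb E\varphi'(W)$. Therefore

$$
\ell_i=1-\langle g_i\rangle.\tag{7}
$$

Write $W_0$ as a sum of $d$ exponential variables. Let $F_0$ be the value of $F$ when one of them is set to zero, and put $\ell_0=F_0/F$. Then (7) also holds for $i=0$. Consequently, $0<\ell_0\le1$ and $\ell_0\le\ell_i$ for all $i$.

**Case (a).** Here $a_0=\max_ja(j)$. The vector $D=W/B$ is uniform on the simplex and independent of $B\sim\operatorname{Gamma}(n+1)$, and $\rho=\sum_{i\ge0}a_iD_i$. As $\mathbb E[1/B]=1/n$, equation (7) becomes $\ell_i=1-t(a_i-\langle\rho\rangle)/n$. Thus $\sum_{i\ge0}\ell_i\langle D_i\rangle=1$.

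Under $\langle\cdot\rangle$ the law of $D$ is log-concave, and the density of $D_i$ at zero is $n\ell_i$. By (6), the $n+1$ numbers $\beta_i=1-n\ell_i\langle D_i\rangle$ are nonnegative. They sum to one, so

$$
\sum_{i=0}^n\frac1{\ell_i}=n+\sum_{i=0}^n\frac{\beta_i}{\ell_i}\le n+\frac1{\ell_0}.
$$

This proves case (a).

**An estimate for cases (b) and (c).** Put $s_0=d$ and $s_i=1$ for $i\ge1$. Define

$$
v_i=\langle b_iW_ig_0/B\rangle\ge0,\qquad\text{so that}\qquad\sum_{i=0}^nv_i=1-\ell_0.
$$

Fix all variables except $u=W_i$. Then $\rho$ is a maximum of finitely many linear-fractional functions of $u$. Between its finitely many break points, $\partial g_i/\partial u=-2b_ig_i/B\ge-2b_ig_0/B$. At a break point, $g_i$ can only jump upwards.

The derivative of $e^{t\rho-u}$ is $-(1-g_i)e^{t\rho-u}$. Integrating by parts against $u^{s_i}$ and against $u^{s_i}(1-g_i)$, with vanishing boundary terms, gives

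$$
\langle W_i(1-g_i)\rangle=s_i,\qquad
\langle W_i(1-g_i)^2\rangle\le s_i\ell_i+2v_i.\tag{8}
$$

Summing the first relation shows that $\sum_{i\ge0}\langle W_i\rangle=n+d$. Expanding $0\le\langle W_i(1-(1-g_i)/\ell_i)^2\rangle$ and using (8) yields

$$
\frac{s_i}{\ell_i}\le\langle W_i\rangle+\frac{2v_i}{\ell_i^2}.\tag{9}
$$

**Case (b).** Number the states so that $a(1)/b(1)\ge a(2)/b(2)$. Then state 1 always attains the maximum. Let $I$ consist of the index $0$ and the indices of the $k$ observations of state 1. For $i\notin I$ we have $g_i\le0$ and $\ell_i\ge1$, so (9) gives

$$
1/\ell_i\le\langle W_i\rangle+2v_i.\tag{10}
$$

For $i\in I$ we have $g_i=g_0$ and $\ell_i=\ell_0$. These variables enter $\rho$ only through $G=\sum_{i\in I}W_i\sim\operatorname{Gamma}(k+2)$. Integration by parts in $G$ gives $\ell_0=(k+1)\langle1/G\rangle$. By Cauchy-Schwarz and then (8),

$$
\frac{k(1-\ell_0)^2}{\ell_0}\le\frac{\langle g_0\rangle^2}{\langle1/G\rangle}\le\langle Gg_0^2\rangle
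\le\langle G\rangle-(k+2)(2-\ell_0)+2\sum_{i\in I}v_i.
$$

This rearranges to $k/\ell_0\le\langle G\rangle-4+2\ell_0+2\sum_{i\in I}v_i$. Adding (10) for all $i\notin I$, we get

$$
\sum_{i=1}^n\frac1{\ell_i}\le(n+2)-4+2\ell_0+2(1-\ell_0)=n.
$$

**Case (c) with $\ell_0\ge2/3$.** Summing (9) and using $\ell_i\ge\ell_0$ gives

$$
\sum_{i=1}^n\frac1{\ell_i}\le n+3-\frac3{\ell_0}+\frac{2(1-\ell_0)}{\ell_0^2}
=n+\frac{(1-\ell_0)(2-3\ell_0)}{\ell_0^2}\le n.
$$

**Case (c) with $\ell_0\le2/3$.** It suffices to prove

$$
\sum_{i=1}^n\frac1{\ell_i}+\frac2{\ell_0}\le n+3.\tag{11}
$$

Write $W_0=W_{n+1}+W_{n+2}+W_{n+3}$ with standard exponential summands. Fix a real number $z$. Put $y_i=a_i-zb_i$ for $1\le i\le n$, and $y_i=y_*:=\max_j(a(j)-zb(j))$ for $i>n$. Then $\rho>z$ if and only if $S=\sum_{i=1}^{n+3}y_iW_i>0$.

Let $K=P(S>0)$ and $K_i=P(S-y_iW_i>0)$, and write $K_0$ for the common value of $K_i$ for $i>n$. If $y_*\le0$, all these probabilities vanish. Otherwise they are positive, and $S$ has a continuous log-concave density $f$. Conditioning on the variables other than $W_i$ shows that

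$$
K_i=K-y_if(0)\ge K_0 .
$$

Given $S>0$, the vector $(W_1,\dots,W_{n+3})$ is log-concave. Let $m_i$ be the conditional mean of $W_i$. The event $S>0$ is scale invariant, so it is independent of the sum of these variables, and $\sum_im_i=n+3$. The conditional density of $W_i$ at zero is $K_i/K$. By (6), $\beta_i=1-m_iK_i/K\ge0$. Applying (6) once more, now to $S$, gives

$$
\sum_{i=1}^{n+3}\beta_i=\frac{f(0)}K\,\mathbb E[S\mid S>0]\le1.
$$

Hence $\sum_{i=1}^{n+3}K/K_i=\sum_im_i+\sum_i\beta_iK/K_i\le n+3+K/K_0$. Equivalently,

$$
\sum_{i=1}^n\frac{K^2}{K_i}+2\,\frac{K^2}{K_0}\le(n+3)K.\tag{12}
$$

Finally, we integrate over all $z$ with $y_*>0$. We have $F=\int te^{tz}K\,dz$ and $F_i=\int te^{tz}K_i\,dz$ for $0\le i\le n$. By Cauchy-Schwarz, $F^2/F_i\le\int te^{tz}K^2/K_i\,dz$. So integrating (12) against $te^{tz}$ and dividing by $F$ gives (11). □
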